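# A Short Convergence Proof for Constrained Dual Unrolling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hadou and Ribeiro bound the constraint violation and the dual suboptimality of coupled primal and dual unrolled networks trained under layerwise descent constraints. Their argument relies on strong duality for a nonconvex functional learning problem, on the constrained learning theory built upon it, and on the sensitivity of a relaxed problem. We prove both bounds, with the same constants, without these tools. Optimality follows by evaluating one dual function at two multipliers, and feasibility follows by restarting the trajectory at the last layer whose constraint fails. The proof allows arbitrary dependence between failures and gives an explicit learning error. A scalar quadratic program shows that two conventions used in the original proof, and retained here, are necessary.

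## I. Introduction

An unrolled network treats its layers as the iterations of an optimizer [2]. When the updates are learned freely, convergence has to be imposed during training, for instance by requiring each layer to contract a residual on average [3], [4]. Constrained dual unrolling (CDU), introduced by Hadou and Ribeiro [1], applies this idea to constrained problems. One network approximately minimizes the Lagrangian, and a second one queries it to produce a sequence of multipliers. The main result [1, Theorem 2] bounds the expected infeasibility and dual suboptimality of the final output.

The proof in [1] is organized around the optimal value of a functional version of the training problem. It compares the trained network with this value through three propositions of constrained learning theory [5, Propositions III.2–III.4]. It then compares this value with the true dual optimum through a relaxed problem and a sensitivity bound. Both comparisons use strong duality of the nonconvex functional problem, which rests on Lyapunov's convexity theorem for nonatomic vector measures. Recent extensions of constrained learning theory rely on the same mechanism [6].

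In this paper, we observe that the functional optimal value is not needed. The two comparisons can meet at the functional *dual* value instead. This value is at least the training Lagrangian at any trajectory, and at most the dual function at any multiplier. Both facts hold by definition. We apply the first to the trajectory that stays at the optimum, and the second to the multiplier returned by training.

A second observation concerns the layerwise constraints. The recursion in [1, Appendix A] conditions on the event that a layer contracts, but keeps the unconditional mean of the preceding residual. This calls for a form of independence, although both are determined by the same training sample. Looking only at the last failed layer avoids conditioning altogether.

The closest work is [1], which contains the only earlier proof we know of. We keep its constant comparison trajectory and its use of the textbook strong-convexity inequalities [7, Section 9.1.2]. The form of the descent bound comes from [3], and splitting at a last exit time is a standard probabilistic device. Comparing dual functions at a fixed multiplier is the elementary part of [5], and similar estimates appear in [6], [8]. The asymptotic supermartingale statement of [1, Lemma 2] plays no role in its main theorem, and we do not treat it.

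Our contributions are the following:

- We prove the finite-depth descent bound under arbitrary dependence between failures (Section III-B).
- We obtain the learning guarantee and the optimality bound from one deterministic comparison, and deduce [1, Theorem 2] (Sections III-C and III-D).
- We show that the theorem fails without either of two conventions used in its original proof (Section IV).

## II. Constrained Dual Unrolling

### A. The Coupled Networks

An instance $z$ specifies the problem
$$
\min_{x\in\mathbb R^n} f_0(x;z)\quad\text{s.t.}\quad f(x;z)\le 0, \tag{1}
$$
where $f$ takes values in $\mathbb R^p$. For $\lambda\in\mathbb R^p_+$, its Lagrangian and dual function are
$$
\mathcal L(x,\lambda)=f_0(x)+\lambda^\top f(x),\qquad g(\lambda)=\min_x\mathcal L(x,\lambda).
$$
We omit $z$ when no confusion can arise. Let $\lambda^\star=\lambda^\star(z)$ maximize $g$, and write $g^\star=g(\lambda^\star)$.

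Given a query $(z,\lambda)$, the primal network produces iterates $\widetilde x_0,\dots,\widetilde x_K$ and returns $\Phi_P(\lambda)=\widetilde x_K$. Its random starting point counts as part of the query. The two residuals of interest are
$$
R_k(\lambda)=\|\nabla_x\mathcal L(\widetilde x_k,\lambda)\|,\qquad V(\lambda)=\big\|[f(\Phi_P(\lambda))]_+\big\|.
$$
The dual network starts from a random, untrained $\lambda_0$ and produces $\lambda_1,\dots,\lambda_L$. We set $x_l=\Phi_P(\lambda_l)$.

With the networks held fixed, $\mathbb E_z$ averages over a fresh instance and the initializations, and $\mathbb E_{\mathcal D'}$ averages over queries with law $\mathcal D'$. Sample averages are denoted by $\widehat{\mathbb E}$. The plain symbol $\mathbb E$ also averages over the outcome of training. All maps are taken to be measurable and the expectations finite.

### B. The Training Problems

Fix $\alpha,\beta\in(0,1)$. The primal network is trained on queries drawn from a law $\mathcal D$. We use only that it meets its training constraints,
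$$
\widehat{\mathbb E}[R_k-\alpha R_{k-1}]\le0,\qquad k=1,\dots,K. \tag{2}
$$

Now fix the primal network. For a trajectory $\phi=(\lambda_0,\dots,\lambda_L)$, viewed as a function of the instance and the initialization, define
$$
J(\phi)=\mathbb E_z\big[\mathcal L(\Phi_P(\lambda_L),\lambda_L)\big],\qquad C_l(\phi)=\mathbb E_z\big[V(\lambda_l)-\beta V(\lambda_{l-1})\big],
$$
and let $C=(C_1,\dots,C_L)$. We identify a dual-network parameter $\theta$ with its trajectory, and write $\widehat J,\widehat C$ for the sample versions. The dual network is trained on the problem
$$
\max_\theta\ \widehat J(\theta)\quad\text{s.t.}\quad\widehat C(\theta)\le0. \tag{3}
$$
Training returns a feasible $\theta_D$ and a meta multiplier $\nu\in\mathbb R^L_+$. Put
$$
\gamma=\sup_\theta\big\{\widehat J(\theta)-\nu^\top\widehat C(\theta)\big\}-\widehat J(\theta_D). \tag{4}
$$
In [1], problem (3) is solved through a saddle point of its Lagrangian, where $\gamma=0$. This is also the case in which the bounds of [5] on the empirical dual value apply to the trained network. We carry $\gamma$ along so that no saddle point has to be assumed.

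The functional training problem maximizes $J(\phi)$ subject to $C(\phi)\le0$ over a class $\mathcal F$ of trajectories. Its dual function is
$$
q(\xi)=\sup_{\phi\in\mathcal F}\big\{J(\phi)-\xi^\top C(\phi)\big\},\qquad \xi\in\mathbb R^L_+. \tag{5}
$$
Let $\xi^\star$ be an optimal multiplier of this problem. The only property we use is that $\xi^\star$ minimizes $q$. We call
$$
G=q(\xi^\star)-J(\theta_D) \tag{6}
$$
the *learning gap*.

## III. Theoretical Analysis

The analysis has one probabilistic step and one deterministic step. The first controls the last residual of either network. The second bounds the dual suboptimality for each outcome of training. Averaging the second with the help of the first gives the theorem.

### A. Assumptions

The first two assumptions are those of [1]. The third spells out the part of [1, Assumption 3] that we need.

**Assumption 1 (Regularity).** *The functions $f_0$ and $f$ are continuously differentiable in $x$, and $f$ is $L_f$-Lipschitz. At the iterates and queries considered, $\|\nabla_x\mathcal L\|\le M_P$ and $\|f\|\le M_D$.*

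**Assumption 2 (Strong convexity).** *The objective $f_0$ is $m$-strongly convex, each component of $f$ is convex, and (1) has no duality gap. A compact set $\Lambda\subset\mathbb R^p_+$ contains $\lambda^\star$ and the dual iterates.*

**Assumption 3 (Concentration and approximation).**

*(i) For each constraint in (2), with probability at least $1-\delta_P>0$, its sample and population values differ by at most $\zeta_P$ uniformly over the parameters. Given the primal network, the same holds for the objective and for each constraint in (3), with constants $\zeta_D$ and $\delta_D$.*

*(ii) There is $a\ge0$ such that every $\phi\in\mathcal F$ admits a parameter $\theta$ with $J(\theta)\ge J(\phi)-a$ and $C_l(\theta)\le C_l(\phi)+a$ for all $l$.*

Part (i) is [5, Assumption 2]. Part (ii) is immediate from [5, Assumptions 1 and 3], with $a$ equal to the Lipschitz constant of the losses times the approximation radius. We write
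$$
s=\sup_\theta\max\big\{|\widehat J(\theta)-J(\theta)|,\ \|\widehat C(\theta)-C(\theta)\|_\infty\big\}
$$
for the sampling error. By (i), $s\le\zeta_D$ with probability at least $1-(L+1)\delta_D$.

The bounds in [1] contain an unspecified distance $d(\mathcal D,\mathcal D')$ between query laws. The property of it used there is that, for every $k$,
$$
\mathbb E_{\mathcal D'}[R_k-\alpha R_{k-1}]\le\mathbb E_{\mathcal D}[R_k-\alpha R_{k-1}]+2M_P\,d(\mathcal D,\mathcal D'). \tag{7}
$$
We allow any $d$ satisfying (7). Total variation qualifies, because the integrand lies in an interval of length at most $2M_P$. As in [1], the quantities $d(\mathcal D,\mathcal D')$, $\mathbb E_{\mathcal D'}[R_0]$ and $\|\xi^\star\|_1$ enter the theorem as constants. If they vary with the outcome of training, they stand there for their essential suprema.

Finally, we make explicit two conventions on which [1, Appendix D] relies.

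- **(C1)** The class $\mathcal F$ contains the constant trajectory $\phi^\star=(\lambda^\star,\dots,\lambda^\star)$.
- **(C2)** The distribution shift is measured where the primal network is evaluated. The relevant laws are $\mathcal D_L$, the law of $(z,\lambda_L)$, and $\mathcal D_\star$, the law of $(z,\lambda^\star(z))$.

Indeed, that proof inserts $\phi^\star$ into the functional problem, and applies its primal error bounds at both $\lambda_L$ and $\lambda^\star$. Section IV shows that neither convention can be dropped.

### B. Descent with Failing Layers

A failed layer can raise the residual no higher than its uniform bound. Everything before the last failure can therefore be ignored.

**Lemma 1 (Last failure).** *Let $\beta\in(0,1)$, $\delta\in[0,1)$, $\zeta\ge0$ and $0\le c\le M$ be constants. Let $u_0,\dots,u_N$ be random variables in $[0,M]$ with $u_0\le c$. Suppose that each inequality $u_j\le\beta u_{j-1}+\zeta$ holds with probability at least $1-\delta$. Then*
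$$
\mathbb E[u_N]\le(1-\delta)^N\beta^Nc+\frac1{1-\beta}\Big(\zeta+\frac{\delta M}{1-\delta}\Big). \tag{8}
$$

Appendix A gives the proof. Only the marginal probabilities of the failures enter, so the failures may depend on each other and on the residuals in any way.

### C. A Deterministic Optimality Bound

We next bound the learning gap, and show that the primal network affects optimality only through its last residual under two query laws.

**Lemma 2 (Dual comparison).** *Under Assumptions 1, 2, 3(ii) and (C1), every outcome of training satisfies*
$$
G\le\gamma+s+(1+\|\nu\|_1)(a+s) \tag{9}
$$
*and*
$$
\mathbb E_z[g^\star-g(\lambda_L)]\le G+\frac{M_P}{2m}\,\mathbb E_{\mathcal D_L}[R_K]+(1-\beta)\|\xi^\star\|_1\frac{L_f}{m}\,\mathbb E_{\mathcal D_\star}[R_K]. \tag{10}
$$

The proof, in Appendix B, evaluates the two ends of
$$
J(\phi^\star)-\xi^{\star\top}C(\phi^\star)\ \le\ q(\xi^\star)\ \le\ q(\nu). \tag{11}
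$$
The left inequality holds because $q$ is a supremum, and the right one because $\xi^\star$ is a minimizer. This line replaces functional strong duality, the relaxed problem and the sensitivity bound. It requires no convexity of $\mathcal F$ and no nonatomicity of the data.

### D. Convergence of the Coupled Networks

For a query law $\mathcal D'$, define
$$
\rho_K(\mathcal D')=(1-\delta_P)^K\alpha^K\,\mathbb E_{\mathcal D'}[R_0]+\frac1{1-\alpha}\Big(\zeta_P+2M_P\,d(\mathcal D,\mathcal D')+\frac{\delta_PM_P}{1-\delta_P}\Big).
$$
Following (C2), set
$$
b_g=\frac{M_P}{2m}\,\rho_K(\mathcal D_L),\qquad b_f=\frac{L_f}{m}\,\rho_K(\mathcal D_\star).
$$
Using one value $\rho_K$ that covers both laws, as in [1], can only increase these constants.

**Theorem 1 (Hadou and Ribeiro [1, Theorem 2]).** *Under Assumptions 1–3 and the conventions above,*
$$
\mathbb E\big\|[f(x_L)]_+\big\|\le(1-\delta_D)^L\beta^L\,\mathbb E[V(\lambda_0)]+\frac1{1-\beta}\Big(\zeta_D+\frac{\delta_DM_D}{1-\delta_D}\Big) \tag{12}
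$$
*and*
$$
\mathbb E[g^\star-g(\lambda_L)]\le\epsilon_D+b_g+(1-\beta)\|\xi^\star\|_1\,b_f. \tag{13}
$$
*Here $\epsilon_D$ is any upper bound on $\mathbb E[G]$. In particular, one may take*
$$
\epsilon_D=\mathbb E\big[\gamma+s+(1+\|\nu\|_1)(a+s)\big]. \tag{14}
$$

Appendix C gives the proof. At a saddle point, (14) consists only of the approximation error $a$ and the sampling error $s$, weighted by the meta multiplier.

In [1, Lemma 1], $\epsilon_D$ is specified only as a bound on $P_{\rm fun}-J(\theta_D)$, where $P_{\rm fun}$ is the value of the functional problem. The two descriptions agree. Weak duality gives $P_{\rm fun}-J(\theta_D)\le G$, so (9) also proves that guarantee. Conversely, the multiplier in [1] satisfies $q(\xi^\star)=P_{\rm fun}$, so every $\epsilon_D$ admissible there is admissible in (13). This equality serves only to compare the statements and is not used in our proof.

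## IV. A Scalar Quadratic Program

We now show that (C1) and (C2) are necessary. Take a single instance with
$$
f_0(x)=\tfrac12(x-10)^2,\qquad f(x)=x,\qquad\Lambda=[0,10].
$$
The Lagrangian is minimized at $x=10-\lambda$, so $g(\lambda)=10\lambda-\lambda^2/2$, $\lambda^\star=10$ and $g^\star=50$. We have $m=L_f=1$, and $M_P=10$ for $x\in[0,10]$. There is no sampling error.

Let $\mathcal D$ be the point mass at $\lambda=5$. The primal network starts at $\widetilde x_0=6$, and each of its layers outputs the piecewise linear function $\Phi_P(\lambda)$ with knots
$$
(0,10),\quad(1,4),\quad(5,5),\quad(10,10).
$$
This network is exact at $\lambda=5$. It therefore satisfies (2), minimizes the Lagrangian under $\mathcal D$, and has $\rho_K(\mathcal D)=\alpha^K$.

### A. Necessity of (C2)

Let $L=1$, $\beta=1/2$ and $\mathcal F=\Lambda^2$. The dual network starts at $\lambda_0=0$ and has $\lambda_1\in\Lambda$ as its parameter. Since $V=\Phi_P$ attains its maximum at $0$, Assumption 3(ii) holds with $a=0$. The choice $\lambda_1=1$ is strictly feasible.

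On a piece of slope $\sigma\in\{-6,\frac14,1\}$, the function $\mathcal L(\Phi_P(\lambda),\lambda)-13\,\Phi_P(\lambda)$ has second derivative $\sigma^2+2\sigma>0$. Its maximum is thus attained at a knot. The values at the knots are $-130$, $-30$, $-27.5$ and $-30$, so
$$
q(13)=-27.5+13\cdot\tfrac12\cdot10=37.5.
$$
The trajectory $(0,5)$ is feasible and has $J=37.5$. It is therefore optimal, with $\xi^\star=\nu=13$ and $\gamma=0$, and (14) gives $\epsilon_D=0$.

Here $\mathcal D_L=\mathcal D$. If $b_f$ were computed from $\mathcal D_L$ instead of $\mathcal D_\star$, the right side of (13) would be $5\alpha^K+6.5\alpha^K$. This is smaller than the true gap $g^\star-g(5)=12.5$.

### B. Necessity of (C1)

Now take $\beta=3/4$, and reduce both $\mathcal F$ and the class of dual networks to the single trajectory $(0,5)$. It is strictly feasible, so $\xi^\star=\nu=0$ and $\epsilon_D=0$. The right side of (13) is then $5\alpha^K$, while the gap is still $12.5$.

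## V. Conclusions

The guarantees of constrained dual unrolling follow from a restart at the last failed layer and from the two inequalities in (11). Neither strong duality of the functional problem nor independence between layers is required. The example of Section IV also shows that the primal network must be accurate at the optimal multipliers, and not only at those the dual network outputs.

## Appendix A. Proof of Lemma 1

Let $\tau$ be the last index $j$ with $u_j>\beta u_{j-1}+\zeta$, and let $\tau=0$ if there is none. Every later layer contracts, so
$$
u_N\le\beta^{N-\tau}u_\tau+\frac{\zeta}{1-\beta}.
$$
The first term is at most $\beta^Nc$ if $\tau=0$, and at most $\beta^{N-j}M$ if $\tau=j\ge1$. For $j\ge1$, we have $\mathbb P(\tau=j)\le\delta$ and $\beta^{N-j}M\ge\beta^Nc$. Hence
$$
\mathbb E[\beta^{N-\tau}u_\tau]\le\beta^Nc+\delta\sum_{j=1}^N\big(\beta^{N-j}M-\beta^Nc\big)\le(1-N\delta)\beta^Nc+\frac{\delta M}{1-\beta}.
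$$
Since $1-N\delta\le(1-\delta)^N$ and $\delta\le\delta/(1-\delta)$, this gives (8). $\blacksquare$

## Appendix B. Proof of Lemma 2

*The right end of (11).* Given $\phi\in\mathcal F$, choose $\theta$ as in Assumption 3(ii). By the definitions of $s$ and $\gamma$,
$$
\begin{aligned}
J(\phi)-\nu^\top C(\phi)&\le\widehat J(\theta)-\nu^\top\widehat C(\theta)+(1+\|\nu\|_1)(a+s)\\
&\le J(\theta_D)+s+\gamma+(1+\|\nu\|_1)(a+s).
\end{aligned}
$$
Taking the supremum over $\phi$ and using $q(\xi^\star)\le q(\nu)$ proves (9).

*The left end of (11).* We have $J(\phi^\star)\ge\mathbb E_z[g^\star]$, because $\mathcal L(\cdot,\lambda^\star)\ge g^\star$. Moreover, $C_l(\phi^\star)=(1-\beta)\mathbb E_z[V(\lambda^\star)]$ for every $l$. Since $q(\xi^\star)=G+J(\theta_D)$, it follows that
$$
\mathbb E_z[g^\star]\le G+\mathbb E_z[\mathcal L(x_L,\lambda_L)]+(1-\beta)\|\xi^\star\|_1\,\mathbb E_z[V(\lambda^\star)]. \tag{15}
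$$

To bound the last two terms, fix a query $\lambda$. Let $x=\Phi_P(\lambda)$, let $y$ be the unique minimizer of the $m$-strongly convex function $\mathcal L(\cdot,\lambda)$, and put $t=\|x-y\|$. Strong convexity at $y$ and at $x$ gives
$$
\frac m2t^2\le\mathcal L(x,\lambda)-g(\lambda)\le R_Kt-\frac m2t^2\le\frac{R_K^2}{2m}\le\frac{M_P}{2m}R_K, \tag{16}
$$
where $R_K=R_K(\lambda)$. In particular, $t\le R_K/m$.

When $\lambda=\lambda^\star$, the solution $x^\star$ of (1) satisfies $\mathcal L(x^\star,\lambda^\star)\le f_0(x^\star)=g^\star$. Thus $y=x^\star$ and $f(y)\le0$, so
$$
V(\lambda^\star)\le\|f(x)-f(y)\|\le\frac{L_f}{m}R_K(\lambda^\star). \tag{17}
$$
Substituting (16) at $\lambda=\lambda_L$ and (17) into (15) proves (10). $\blacksquare$

## Appendix C. Proof of Theorem 1

Condition on the primal network and put $u_l=\mathbb E_z[V(\lambda_l)]\in[0,M_D]$. Then $u_0$ is a constant. Since $\widehat C(\theta_D)\le0$, Assumption 3(i) shows that each inequality $u_l\le\beta u_{l-1}+\zeta_D$ holds with probability at least $1-\delta_D$. Applying Lemma 1 with $c=u_0$ and averaging over the primal network gives (12).

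Next, let $\mathcal D'$ be $\mathcal D_L$ or $\mathcal D_\star$, and put $u_k=\mathbb E_{\mathcal D'}[R_k]\in[0,M_P]$. By (2), Assumption 3(i) and (7), each inequality
$$
u_k\le\alpha u_{k-1}+\zeta_P+2M_P\,d(\mathcal D,\mathcal D')
$$
holds with probability at least $1-\delta_P$. Lemma 1 gives $\mathbb E[u_K]\le\rho_K(\mathcal D')$. Averaging (10) over training now yields (13), and averaging (9) shows that (14) is admissible. $\blacksquare$

*Remark.* If $d$ is total variation, one can instead apply Lemma 1 under $\mathcal D$ and change the law once, at the output, at a cost of $M_Pd$. Changing the law of $R_0$ costs at most another $M_Pd$. The term $2M_Pd/(1-\alpha)$ in $\rho_K$ covers both costs. The theorem then holds whether the initial residual in $\rho_K$ is averaged under $\mathcal D$, or under $\mathcal D'$ and the outcome of training.
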